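\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{\bf When Does Persistent Repulsion Force Divergence?\\ The Relative-State-Flipping Model on Balanced or Undirected Signed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

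\begin{abstract}
We study the relative-state-flipping model on a fixed signed graph whose arcs are sampled independently over time, with probabilities bounded below. Shi, Proutiere, Johansson, Baras and Johansson proved that non-summable attention to negative neighbors causes almost sure divergence from certain initial states, provided the network consists of two friendly clusters with a negative arc between every two nodes on opposite sides. We determine how far this extends, for the same weights $0<\alpha<1/(n-1)$ and $\beta>0$. A connected undirected signed graph diverges under all such samplings and attentions if and only if it is balanced with two nonempty sides, has no positive edge, has a bridge as its only positive edge, or is a cycle with at least two negative edges. Divergence then occurs from almost every initial state and is exponential in the accumulated negative attention. On every other connected undirected graph, a suitable periodic sampling of individual arcs, with attentions close to one, gives almost sure consensus. This holds however large $\beta$ is, and even if the positive subgraph is disconnected. We also give the exact criterion for balanced directed graphs.
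\end{abstract}

\section{Introduction}

Repeated averaging, as in DeGroot's model \cite{degroot}, drives a well-connected network to agreement. Antagonism can be added by giving each link a sign. Along a negative link, a node may approach the opposite of its neighbor's state, as in the state-flipping model of Altafini \cite{altafini}. It may instead move away from that state, which is the relative-state-flipping, or repelling, model \cite{source,review}. In the second model states can diverge, and a basic question is when the sign pattern alone forces them to.

Shi et al.\ \cite{source} considered this question for random interactions, in which positive and negative neighbors are heeded at time $t$ with probabilities $b_t$ and $d_t$. Their Theorem 1 has two parts. If $\sum d_t<\infty$ and each positive cluster has a spanning tree, all states converge. If $\sum d_t=\infty$, there are initial states from which the network diverges, provided that there are two clusters, no negative arc lies inside a cluster, and any two nodes in different clusters are joined by a negative arc. The second part puts no condition on $b_t$ or on the negative weight $\beta>0$. On the other hand, it concerns a very special graph, and its proof starts from a state in which the clusters are already separated.

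The other almost sure divergence results that we know of require repulsion to dominate. They assume small positive attention \cite[Theorem 3]{source} or sufficiently strong negative weights \cite{cdc,beliefs,review}. For deterministic time-invariant dynamics on a connected undirected graph, Shi, Altafini and Baras \cite[Section 2.1.2]{review} observe that any $\beta>0$ causes divergence once the positive subgraph is disconnected. For switching networks, Fontan et al.\ \cite{fontan} give sufficient conditions for consensus and show that switching between stable signed Laplacians can destroy stability.

In this paper we find the exact range of the divergence theorem of \cite{source} among balanced digraphs and among connected undirected graphs. Wherever it holds in these classes, we strengthen it to almost all initial states and determine the order of the growth exponent. The undirected answer consists of four families, and it differs from the deterministic one. For example, a complete graph with two friendly clusters always diverges under persistent repulsion. A complete graph with three friendly clusters, not all of them singletons, can be brought to consensus by a sampling rule that does not depend on the states.

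Several tools are borrowed. The change of signs on a balanced graph is the gauge transformation of \cite{altafini}. Positivity of compound matrices on cycles belongs to the theory of cyclic feedback and $k$-positive systems \cite{mps,weiss}. Lie brackets of edge Laplacians were computed in \cite{chen}, and passing to an element of minimal rank is a standard device for matrix semigroups \cite{rr}. Our token arguments are in the spirit of Wilson's graph puzzles \cite{wilson} and of the classification of balanced exterior powers by Mallory et al.\ \cite{mallory}. Cycles are exceptional in both of those problems as well.

Section 2 describes the model. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

\subsection*{Graph Theory, Notations and Terminologies}

A signed digraph $\G=(\V,\mathcal E)$ has no loops and carries a sign on each arc. The arc $(j,i)$ has tail $j$ and head $i$. The positive arcs form the subgraph $\G^+$, whose weakly connected components are the {\it positive clusters}. A {\it root class} is a strongly connected component of $\G^+$ that no positive arc enters from outside. Each positive cluster contains a root class. We call $\G$ {\it balanced} if $\V$ splits into two nonempty sides such that an arc is negative exactly when it joins the two sides.

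We call $\G$ {\it undirected} if the reverse of each arc is present and has the same sign. The two arcs then form an {\it edge}. A {\it bridge} is an edge lying on no cycle, and a {\it unicyclic} graph is a connected graph with exactly one cycle. A cycle is {\it frustrated} if it has an odd number of negative edges, and {\it mixed} if it has edges of both signs. By Harary's theorem \cite{harary}, a connected undirected graph with a negative edge is balanced if and only if it has no frustrated cycle.

We write $e_i$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, and $\adj$ for the adjugate. ``Almost every initial state'' refers to Lebesgue measure.

\section{Random Network Model and Node Updates}

We use the model of \cite{source} with a fixed underlying graph, which is the setting of Theorem 1 there.

\subsection{Signed Random Networks}

Let $\G$ be a signed digraph on $\V=\{1,\dots,n\}$, $n\ge3$. In slot $t=0,1,\dots$ a random set $E_t\subseteq\mathcal E$ is drawn from a law $\mu_t$. The two arcs of an edge need not be drawn together. Let $N_i^+(t)$ and $N_i^-(t)$ be the sets of tails of the positive and negative arcs of $E_t$ with head $i$. The attentions $B_t,D_t$ are Bernoulli variables with means $b_t,d_t\in[0,1]$. All the variables $E_t,B_t,D_t$, $t\ge0$, are independent. We call $(\mu_t,b_t,d_t)_{t\ge0}$ a {\it schedule}.

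\subsection{Node Updates}

Throughout the paper we fix weights
$$0<\alpha<(n-1)^{-1},\qquad \beta>0.$$
The real node states evolve by
\begin{equation}\label{model}
s_i(t+1)=s_i(t)-\alpha B_t\!\!\sum_{j\in N_i^+(t)}\!\!\big(s_i(t)-s_j(t)\big)+\beta D_t\!\!\sum_{j\in N_i^-(t)}\!\!\big(s_i(t)-s_j(t)\big).
\end{equation}
Put $L_{ji}=e_i(e_i-e_j)^T$, and let $L_t^+$ and $L_t^-$ be the sums of $L_{ji}$ over the positive and negative arcs $(j,i)\in E_t$. Then $s(t)=\Phi(t)s(0)$, where
$$A_t=I-\alpha B_tL_t^+,\qquad W_t=A_t+\beta D_tL_t^-,\qquad \Phi(t)=W_{t-1}\cdots W_0.$$
The matrix $A_t$ is stochastic with positive diagonal. Its nonzero entries are at least $\rho:=\min\{\alpha,1-(n-1)\alpha\}$.

These matrices fix $\mathbf 1$ and so act on $X=\R^n/\R\mathbf 1$. We give $X$ the norm $\|s\|=\max_is_i-\min_is_i$, use the same symbol for the induced operator norm, and set $\HH(t)=\|s(t)\|$. From (\ref{model}),
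\begin{equation}\label{upper}
\|W_t\|\le\lambda^{D_t},\qquad \lambda:=1+2\beta(n-1).
\end{equation}
We use two assumptions on the schedule.

\medskip
\noindent{\bf A1.} For some $p_*\in(0,1)$, every arc of $\G$ belongs to $E_t$ with probability at least $p_*$, for all $t$.

\noindent{\bf A2.} $\sum_{t\ge0}d_t=\infty$.

\section{Main Results}

The property that we characterize is the following.

\begin{defn}
The graph $\G$ is {\em robustly divergent} if for each $p_*\in(0,1)$ there is $\gamma>0$ such that, for every schedule satisfying A1 with this $p_*$ and A2, and for almost every initial state,
\begin{equation}\label{rate}
\PP\Big(\liminf_{t\to\infty}\frac{\log\HH(t)}{d_0+\dots+d_{t-1}}\ge\gamma\Big)=1.
\end{equation}
\end{defn}

Under A2 we have $\sum_{u<t}D_u/\sum_{u<t}d_u\to1$ almost surely \cite[Section 2.3]{durrett}. By (\ref{upper}), the upper limit of the ratio in (\ref{rate}) is therefore at most $\log\lambda$. Thus (\ref{rate}) gives the exact order of $\log\HH(t)$.

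\subsection{Balanced Directed Networks}

\begin{thm}\label{T1}
Let $\G$ be a balanced signed digraph.
\begin{itemize}
\item[(i)] If some negative arc has its head in a root class, then $\G$ is robustly divergent.
\item[(ii)] Otherwise, there is a schedule satisfying A1 and A2 under which every trajectory is bounded.
\end{itemize}
\end{thm}

\begin{remark}
The graphs of \cite[Theorem 1(ii)]{source} are balanced and have a negative arc between root classes of their two clusters, so part (i) contains that result. One suitably placed negative arc replaces the complete set of arcs between the clusters. The number of clusters is arbitrary and no spanning tree is needed. The conclusion covers almost every initial state, with a rate that is uniform in $\{b_t\}$.
\end{remark}

\subsection{Almost Sure Divergence on Undirected Networks}

Balance is not the only pattern that forces divergence.

\begin{thm}\label{T2}
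A connected undirected signed graph $\G$ is robustly divergent in each of the following cases:
\begin{itemize}
\item[(a)] $\G$ is balanced;
\item[(b)] $\G$ has no positive edge;
\item[(c)] $\G$ has exactly one positive edge, and this edge is a bridge;
\item[(d)] $\G$ is a cycle with at least two negative edges.
\end{itemize}
\end{thm}

\subsection{Consensus under Persistent Repulsion}

The next theorem shows that this list is complete.

\begin{thm}\label{T3}
Let $\G$ be a connected undirected signed graph satisfying none of (a)--(d). There are $\varepsilon\in(0,1/2)$, $\theta\in(0,1)$ and a periodic sequence $\{\mu_t\}$, depending only on $\G,\alpha,\beta$, with the following properties. The arcs are drawn independently, each with probability $\varepsilon$ or $1-\varepsilon$. If $b_t,d_t\ge1-\varepsilon$ for all $t$, then for every initial state there is a real random variable $s_\infty$ such that, almost surely,
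$$\max_i|s_i(t)-s_\infty|=O(\theta^t).$$
\end{thm}

These schedules satisfy A1 and A2. Recall also the convergence statement of \cite[Theorem 1(i)]{source}: if A1 holds, every positive cluster has a spanning tree in $\G^+$, and $\sum d_t<\infty$, then all node states converge almost surely. The spanning tree condition is automatic for undirected graphs. Theorems \ref{T2} and \ref{T3} therefore give the following classification, which is the same for all admissible $\alpha$ and $\beta$.

\begin{cor}
For a connected undirected signed graph $\G$, the following are equivalent.
\begin{itemize}
\item[(i)] One of (a)--(d) holds.
\item[(ii)] $\G$ is robustly divergent.
\item[(iii)] For every schedule satisfying A1 and A2, some initial state has $\PP(\HH(t)\to\infty)>0$.
\item[(iv)] For every schedule satisfying A1, the node states converge almost surely from all initial states if and only if $\sum d_t<\infty$.
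\end{itemize}
\end{cor}

\begin{remark}
Take a complete graph with at least three positive clusters, not all singletons, and no negative edge inside a cluster. It has at least four nodes, a frustrated triangle, a positive edge and no bridge, so Theorem \ref{T3} applies. Hence \cite[Theorem 1(ii)]{source} becomes false if two clusters are replaced by three.
\end{remark}

\begin{remark}
Theorem \ref{T3} uses the freedom allowed by A1. The law $\mu_t$ varies with time, the two arcs of an edge are treated separately, and $\varepsilon$ may be very small. We do not claim the same conclusion for identically distributed or symmetric sampling.
\end{remark}

\section{Proofs of Statements}

Lemmas \ref{Lae} and \ref{Lgrowth} serve the divergence results. Lemmas \ref{Lirr}--\ref{Ltwo} are deterministic and serve Theorem~\ref{T3}.

\subsection{Supporting Lemmas for Divergence}

In this subsection A1 and A2 hold. Let $\nu(t)=\sum_{u<t}D_u$ and $\tau_k=\min\{t:\nu(t)=k\}$. All $\tau_k$ are almost surely finite. For an arc $f$, let $\xi_t^f$ be the indicator of $\{D_t=1,\ f\in E_t\}$.

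\begin{lem}\label{Lae}
Suppose that $\liminf_k k^{-1}\log\|\Phi(\tau_{km})\|\ge\delta$ almost surely, for an integer $m\ge1$ and some $\delta>0$. Then (\ref{rate}) holds with $\gamma=\delta/m$ for almost every initial state.
\end{lem}

\pf Fix a Euclidean norm $|\cdot|$ on $X$. A linear map $M$ with largest singular value $\sigma$ and corresponding unit right singular vector $v$ satisfies $|Mx|\ge\sigma|\langle x,v\rangle|$. Hence the points of the unit ball with $\|Mx\|<k^{-2}\|M\|$ have measure $O(k^{-2})$, uniformly in $M$. Apply the Borel--Cantelli lemma for each fixed sample path, and then use scaling and Fubini's theorem. For almost every $s(0)$ we obtain $\liminf_kk^{-1}\log\HH(\tau_{km})\ge\delta$ almost surely.

If $\tau_{(k-1)m}\le t<\tau_{km}$, then $\nu(t)\le km$, and $\HH(t)\ge\lambda^{-m}\HH(\tau_{km})$ by (\ref{upper}). The claim follows because $\nu(t)/\sum_{u<t}d_u\to1$. \eop

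The restriction $A_t|_{\U}$ to a root class $\U$ is stochastic. The next lemma shows that such averaging cannot cancel repeated gains at one coordinate, however frequent or rare it is.

\begin{lem}\label{Lgrowth}
Let $Q_t$ be $A_t|_{\U}$ for a root class $\U$, or $A_t|_{\U_1}\otimes A_t|_{\U_2}$ for two root classes. Fix an index $o$, an arc $f$ and $\kappa>0$. Suppose that nonnegative vectors $x(t)$ satisfy $x_o(0)>0$ and, entrywise,
\begin{equation}\label{gain}
x(t+1)\ge Q_tx(t)+\kappa\,\xi^f_t\,x_o(t)\,e_o .
\end{equation}
Then there is an integer $m=m(n,\alpha,\kappa,p_*)$ such that $\liminf_kk^{-1}\log x_o(\tau_{km})\ge1$ almost surely.
\end{lem}

\pf We condition on all $B_t$ and $D_t$. The $\tau_k$ become deterministic, and the $E_t$ remain independent with the same laws. For $t\le t'$ put $a(t,t')=[Q_{t'-1}\cdots Q_t]_{oo}\in(0,1]$, with $a(t,t)=1$.

\medskip\noindent Step 1. We show that $\EE\{(\log a(t,t'))^2\}\le K^2$ for a constant $K=K(n,\alpha,p_*)$. For a Kronecker product, $\log a$ is the sum of the two corresponding logarithms, so it suffices to treat one root class.

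Choose a directed spanning tree of $\U$ in $\G^+$ rooted at $o$. List its arcs so that each tail is $o$ or an earlier head. Divide the slots $u\in[t,t')$ with $B_u=1$ into consecutive groups of $n-1$ and a shorter remainder. Call a full group good if, for each $l$, the $l$th listed arc is drawn in its $l$th slot. Groups are good independently, each with probability at least $p_*^{n-1}$. Let $g$ be the index of the first good group, or one plus the number of full groups if none is good. Then $\PP(g>h)\le(1-p_*^{n-1})^h$ for all integers $h\ge0$.

Apply $Q_t,Q_{t+1},\dots$ successively to $e_o$. The support never shrinks, and after $h$ slots with $B_u=1$ every nonzero entry is at least $\rho^h$. After a good group all entries are nonzero, and the smallest entry never decreases. Hence $a(t,t')\ge\rho^{(n-1)g}$ in all cases, which gives the bound.

\medskip\noindent Step 2. Let $[t,t')=[\tau_{(k-1)m},\tau_{km})$, and let $t_1,\dots,t_m$ be its slots with $D_u=1$. Expanding (\ref{gain}) and dropping nonnegative terms gives $x_o(t')\ge Z_kx_o(t)$, where
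$$Z_k=a(t,t')+\kappa\sum_{l=1}^m\xi^f_{t_l}\,a(t,t_l)\,a(t_l+1,t').$$
Put $\eta=\exp(-4K/p_*)$. By Step 1 and Markov's inequality, $a(t,t_l)a(t_l+1,t')<\eta$ has probability at most $p_*/2$. So each term of the sum is at least $\eta$ with probability at least $p_*/2$. The number of such terms is at most $m$ and has mean at least $mp_*/2$. It is therefore at least $mp_*/4$ on an event $F$ with $\PP(F)\ge p_*/4$.

Choose $m$ so that $\ell:=\log(\kappa\eta mp_*/4)\ge4(K+1)/p_*$, and put $Y_k=\min\{\log Z_k,\ell\}$. Then $\ell\,1_F+\log a(t,t')\le Y_k\le\ell$, so $\EE Y_k\ge1$ and $\EE Y_k^2\le\ell^2+K^2$. The $Y_k$ depend on disjoint sets of slots and are independent. Since $\log x_o(\tau_{km})\ge\log x_o(0)+Y_1+\dots+Y_k$, Kolmogorov's strong law finishes the proof. \eop

\subsection{Supporting Lemmas for Consensus}

Our aim is to find a product of single-arc updates that contracts $X$. We show that if none exists, there is a sign obstruction in an exterior power of $X$. Such an obstruction passes to smaller graphs, where it can be excluded directly.

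Let $\Gamma$ be a connected undirected signed graph with $|\Gamma|\ge2$ nodes. Here parallel edges are allowed, but loops are not. Let $X_\Gamma$ be the space of real functions on its nodes modulo constants. The {\it moves} of $\Gamma$ are the maps $I-\alpha L_{ji}$ for positive edges $\{i,j\}$ and $I+\beta L_{ji}$ for negative edges, in both orientations. A linear map $M$ of $X_\Gamma$ acts on $\Lambda^rX_\Gamma$ by $x_1\wedge\dots\wedge x_r\mapsto Mx_1\wedge\dots\wedge Mx_r$. We always take $1\le r\le|\Gamma|-1$.

Put $X_{ij}=\{s\in X_\Gamma:s_i=s_j\}$. The map $L_{ji}s=(s_i-s_j)e_i$ is the projection onto $\R e_i$ along $X_{ij}$. Let $R_{ji}$ and $C_{ji}$ be the projections onto the first and second summands of
$$\Lambda^rX_\Gamma=\big(e_i\wedge\Lambda^{r-1}X_{ij}\big)\oplus\Lambda^rX_{ij}.$$
Then $I+zL_{ji}$ acts on $\Lambda^rX_\Gamma$ as $(1+z)R_{ji}+C_{ji}$. In particular, $C_{ji}$ is the action of the map that overwrites $s_i$ by $s_j$. For $r=1$ we have $R_{ji}=L_{ji}$, and for $r=2$,
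\begin{equation}\label{R2}
R_{ji}(x\wedge y)=(x_i-x_j)\,e_i\wedge y+(y_i-y_j)\,x\wedge e_i .
\end{equation}
The powers of a positive move converge to $C_{ji}$. The $h$th power of a negative move, acting on $\Lambda^rX_\Gamma$ and divided by $(1+\beta)^h$, converges to $R_{ji}$.

\begin{lem}\label{Lirr}
No nonzero proper subspace of $\Lambda^rX_\Gamma$ is invariant under all moves.
\end{lem}

\pf An invariant subspace is invariant under $R_{ji}$ for every edge, and $R_{ji}$ is the action of $L_{ji}$ as a derivation. The subspace is thus invariant under the Lie algebra generated by these $L_{ji}$. For distinct $i,j,l$ we have $[L_{ji},L_{lj}]=L_{ji}-L_{li}$. By connectivity the Lie algebra contains $L_{li}$ for all $l\ne i$, and these maps span $\mathfrak{gl}(X_\Gamma)$. Exterior powers of the standard representation of $\mathfrak{gl}$ are irreducible \cite[Section 15.2]{fh}. \eop

\begin{defn}
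An {\em obstruction of order $r$} on $\Gamma$ is a closed set $\sP\subseteq\Lambda^rX_\Gamma\times\Lambda^rX_\Gamma$ with the following properties, where $\sD=\{x:(x,x)\in\sP\}$.
\begin{itemize}
\item[P1.] If $(x,y)\in\sP$, then $(Mx,My)\in\sP$ for every move $M$, and $(zx,z'y)\in\sP$ whenever $zz'>0$.
\item[P2.] $\sD$ contains a nonzero vector.
\item[P3.] If $x\in\sD$ and $\{i,j\}$ is a positive edge, then $(C_{ji}x,C_{ij}x)\in\sP$.
\item[P4.] If $(x,-x)\in\sP$, then $x=0$.
\end{itemize}
\end{defn}

We will use three consequences repeatedly. By closedness, $\sP$ and $\sD$ are invariant under $C_{ji}$ for positive edges and under $R_{ji}$ for negative edges. By Lemma \ref{Lirr}, $\sD$ spans $\Lambda^rX_\Gamma$, so no nonzero linear map vanishes on $\sD$. Finally, $\sP$ is also an obstruction on every connected spanning subgraph of $\Gamma$.

\begin{lem}\label{Lrank}
Let $\G$ be connected and undirected, with ${\rm T_p}$ positive clusters. Let $\sS$ be the closure of the set of finite products of moves on $X$, including the identity, and let $r$ be the least rank of an element of $\sS$. Then $r\le{\rm T_p}-1$. If $r\ge1$, then $\G$ has an obstruction of order $r$.
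\end{lem}

\pf The set $\sS$ is a semigroup, and it contains $I-L_{ji}$ for every positive edge. Composing these maps along spanning trees of the clusters makes every state constant on each cluster. Thus $r\le{\rm T_p}-1$.

Let $r\ge1$ and let $P\in\sS$ have rank $r$. On $\Lambda^rX$ it acts as $x\mapsto\phi(x)u$, for a nonzero vector $u$ and a nonzero linear form $\phi$. For $M\in\sS$, the map $PMP$ has rank $r$ by minimality, and it acts as $x\mapsto\phi(Mu)\phi(x)u$. Hence
\begin{equation}\label{nonzero}
\phi(Mu)\ne0\qquad\text{for all }M\in\sS.
\end{equation}
Let $\mathscr O$ be the closure of $\{zMu:z\in\R,\ M\in\sS\}$, and set
$$\sP=\{(x,y)\in\mathscr O^2:\ \phi(Mx)\phi(My)\ge0\text{ for all }M\in\sS\}.$$
This set is closed and satisfies P1 and P2, with $\sD=\mathscr O$. The vectors $x$ with $\phi(Mx)=0$ for all $M\in\sS$ form a proper invariant subspace. Lemma \ref{Lirr} therefore gives P4.

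For P3, fix a positive edge $\{i,j\}$. For $z\in[0,1]$, let $J_z$ replace both $s_i$ and $s_j$ by $(1-z)s_i+zs_j$. We claim that $J_z\in\sS$. Start from $(s_i,s_j)=(0,1)$. Each of the two moves on this edge removes a fraction $\alpha<1/2$ from one end of the interval $[s_i,s_j]$, so at least one of them keeps $z$ in the interval. Choosing such a move repeatedly drives both values to $z$. The moves commute with affine changes of the values, so the resulting products converge to $J_z$.

By (\ref{nonzero}), for $M,M'\in\sS$ the continuous function $z\mapsto\phi(MJ_zM'u)$ has no zero on $[0,1]$. It thus has the same sign at both ends. Since $J_1$ and $J_0$ act as $C_{ji}$ and $C_{ij}$, this proves P3 for $x=M'u$. Scaling and closure give it for all $x\in\mathscr O$. \eop

We write $\Gamma/f$ for the graph obtained by contracting the edge $f$. All other edges keep their signs.

\begin{lem}\label{Lminor}
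Let $\sP$ be an obstruction of order $r$ on $\Gamma$, and let $f=\{p,q\}$ be an edge with no parallel edge. Identify $X_{\Gamma/f}$ with $X_{pq}$.
\begin{itemize}
\item[(i)] If $f$ is positive and $r\le|\Gamma|-2$, then $\sP\cap(\Lambda^rX_{pq})^2$ is an obstruction of order $r$ on $\Gamma/f$.
\item[(ii)] If $f$ is negative and $r\ge2$, then $\Gamma/f$ has an obstruction of order $r-1$.
\item[(iii)] If $q$ is a leaf, $r\ge2$, and $\sD$ contains a nonzero vector of the form $e_q\wedge x$, then $\Gamma-q$ has an obstruction of order $r-1$.
\end{itemize}
\end{lem}

\pf Every edge other than $f$ avoids $p$ or avoids $q$. Suppose that $\{i,j\}$ avoids $q$. Let $M=I+zL_{ji}$ with $z\in\R$, and let $M'$ be the corresponding map for $\Gamma/f$. Then $Me_q=e_q$. For $s\in X_{pq}$, the vector $M's$ is obtained from $Ms$ by overwriting coordinate $q$ by coordinate $p$. Consequently, for $x$ in any exterior power of $X_{pq}$,
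\begin{equation}\label{inter}
M'x=C_{pq}Mx,\qquad e_q\wedge M'x=M(e_q\wedge x).
\end{equation}
For edges avoiding $p$, the same holds with $p$ and $q$ interchanged.

(i) The first identity gives P1. Taking $z=-1$ for both orientations of an edge, it gives P3. Property P4 is inherited. Since $r\le\dim X_{pq}$, the map $C_{pq}$ is nonzero, so $C_{pq}\sD$ contains a nonzero vector. This gives P2.

(ii) Define
$$\sP'=\{(x,y)\in(\Lambda^{r-1}X_{pq})^2:\ (e_q\wedge x,e_q\wedge y)\in\sP\}.$$
We have $R_{qp}(e_q\wedge x)=-e_p\wedge x$ and $R_{pq}(e_p\wedge x)=-e_q\wedge x$, so using $e_p$ instead of $e_q$ defines the same set. The second identity in (\ref{inter}) now gives P1 and P3 for every edge. Property P4 holds because $x\mapsto e_q\wedge x$ is injective on $\Lambda^{r-1}X_{pq}$. Property P2 holds because $R_{pq}\sD$ contains a nonzero vector.

(iii) Here $\Gamma/f=\Gamma-q$, and all its edges avoid $q$. The same set $\sP'$ satisfies P1, P3 and P4 as before, and P2 is the hypothesis. \eop

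\begin{lem}\label{Lone}
If $\Gamma$ has a frustrated cycle, a positive edge, and at least two positive clusters, then it has no obstruction of order one.
\end{lem}

\pf Suppose that it has one. Take a spanning tree containing a positive edge. Some fundamental cycle $Z$ of this tree is frustrated, since otherwise no cycle would be. Keep only the tree and the edge closing $Z$. Choose a positive edge $f=\{p,q\}$, on $Z$ if possible, and contract all other positive edges by Lemma \ref{Lminor}(i). This is allowed: a contracted edge of $Z$ shares the cycle with $f$ and a negative edge, so it has no parallel edge, and at least three nodes always remain. We may therefore assume that $\Gamma$ is unicyclic, that $|\Gamma|\ge3$, and that $f$ is its only positive edge.

Let $k$ be the odd number of negative edges of $Z$. If $\{i,j\}$ is a negative edge, then $R_{ji}$ has range $\R e_i$, so $e_i\in\sD$.

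If $k=1$, then $f$ is parallel to a negative edge. A move on that edge sends $e_p$ to $e_p-\beta e_q$, which thus lies in $\sD$. By P3, $(e_p+e_q,-\beta(e_p+e_q))\in\sP$. As $|\Gamma|\ge3$, the vector $e_p+e_q$ is nonzero in $X_\Gamma$. This contradicts P1 and P4.

Let $k\ge3$. One end of $f$, say $p$, has a negative neighbor $j\ne q$. Repeating the move along $(j,p)$ shows that $e_j-ze_p\in\sD$ for arbitrarily large $z$. By P3, $(e_j,e_j-z(e_p+e_q))\in\sP$. Rescaling the second entry and letting $z\to\infty$ gives $(e_j,-e_p-e_q)\in\sP$. Now contract $f$ to a node $v$. We obtain a simple graph with only negative edges, a cycle of odd length $k$, and an obstruction containing $(e_j,-e_v)$, where $j$ and $v$ are adjacent.

Regard a pair $(\pm e_i,\pm e_l)$, $i\ne l$, in this obstruction as two signed tokens. If $i'\ne l$ is a neighbor of $i$, the powers of the move along $(i,i')$ fix $e_l$ and send $e_i$ to $e_i-ze_{i'}$ with $z\to\infty$. So either token may step to an unoccupied neighbor, changing its sign, and the pair stays in the obstruction.

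Tokens on the ends of an edge can be shifted to any adjacent edge by one step each. We can thus bring our two tokens, still with opposite signs, to an edge of the cycle. Let one of them walk $k-2$ steps around the cycle, away from the other. They are again adjacent, and since $k-2$ is odd they now have equal signs. Hence the obstruction contains $(e_i,e_l)$ for an edge $\{i,l\}$. Applying $R_{li}$ gives $(e_i,-e_i)$, contrary to P4. \eop

\begin{lem}\label{Ltwo}
Let $\Gamma$ be unicyclic, and let its cycle $Z$ have an odd number $k\ge3$ of negative edges. Suppose that some edge lies off $Z$, that all such edges are positive, and that $\Gamma$ has at least two positive edges. Then $\Gamma$ has no obstruction of order two.
\end{lem}

\pf We first record two facts about any obstruction of order two. Let $\{a,b\}$ and $\{b,c\}$ be negative edges with $a\ne c$. By (\ref{R2}), the map $R_{cb}R_{ba}$ has range $\R\,e_a\wedge e_b$. Hence $e_a\wedge e_b\in\sD$. Also, if the vector $g$ vanishes at $a$ and $b$, then
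\begin{equation}\label{swap}
R_{ba}\big((e_a+g)\wedge e_b\big)=e_a\wedge(e_b+g),\qquad R_{ab}\big(e_a\wedge(e_b+g)\big)=(e_a+g)\wedge e_b.
\end{equation}
Now suppose that $\Gamma$ has such an obstruction.

\medskip\noindent Case $k\ge5$. Contract all positive edges except one off $Z$. What remains is a $k$-cycle of negative edges, with a leaf $w$ joined by a positive edge to a node $v$. Let $p,v,q,q'$ be consecutive on the cycle. The following vectors lie in $\sD$:
\begin{align*}
e_v\wedge e_p&\xrightarrow{C_{vw}}(e_v+e_w)\wedge e_p\xrightarrow{R_{pv}}e_v\wedge(e_p+e_w)\xrightarrow{R_{vq}}-e_q\wedge(e_p+e_w)\\
&\xrightarrow{R_{qq'}}e_{q'}\wedge(e_p+e_w)\xrightarrow{I+\beta L_{pv}}e_{q'}\wedge(e_p+e_w-\beta e_v).
\end{align*}
By P3 for the edge $\{v,w\}$,
$$\big(e_{q'}\wedge(e_p+e_w+e_v),\ e_{q'}\wedge(e_p-\beta e_w-\beta e_v)\big)\in\sP.$$
Applying $R_{qv}$ gives $(e_{q'}\wedge e_v,\,-\beta\,e_{q'}\wedge e_v)\in\sP$, which contradicts P1 and P4.

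\medskip\noindent Case $k=3$. Contract positive edges until two remain, at least one of them off $Z$. There is then a leaf $w$, joined by a positive edge to a node $v$. Let $f$ be the other positive edge. We name the remaining nodes $a,b,c,w'$ so that $f=\{a,w'\}$, as follows.
\begin{itemize}
\item If $f$ is on $Z$, then $Z$ is $a,b,c,w'$, in the direction for which $v\in\{a,b\}$.
\item If $f$ is off $Z$, then $Z$ is the triangle $a,b,c$, named so that $v\in\{a,b,w'\}$.
\end{itemize}
In both cases $\{a,b\}$ and $\{b,c\}$ are negative, so $e_a\wedge e_b\in\sD$.

We claim that $(e_a+e_w)\wedge e_b\in\sD$. If $v=a$, apply $C_{aw}$. If $v=b$, apply $C_{bw}$ and then $R_{ab}$, using (\ref{swap}). If $v=w'$, then $\{a,c\}$ is a negative edge and
\begin{align*}
e_a\wedge e_b&\xrightarrow{C_{w'w}C_{aw'}}(e_a+e_{w'}+e_w)\wedge e_b\xrightarrow{R_{ba}}e_a\wedge(e_b+e_{w'}+e_w)\\
&\xrightarrow{R_{ac}}-e_c\wedge(e_b+e_{w'}+e_w)\xrightarrow{C_{aw'}}-e_c\wedge(e_b+e_w)\\
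&\xrightarrow{R_{ca}}e_a\wedge(e_b+e_w)\xrightarrow{R_{ab}}(e_a+e_w)\wedge e_b .
\end{align*}
This proves the claim. Applying $C_{w'a}$ gives $e_w\wedge e_b\in\sD$. By Lemma \ref{Lminor}(iii), $\Gamma-w$ has an obstruction of order one. But $\Gamma-w$ has a frustrated cycle, the positive edge $f$ and three positive clusters, contrary to Lemma \ref{Lone}. \eop

\subsection{Proof of Theorem \ref{T1}}

(i) Let $\sigma_i=1$ on one side and $\sigma_i=-1$ on the other, and put $y_i=\sigma_is_i$. Then (\ref{model}) becomes
$$y_i(t+1)=[A_ty(t)]_i+\beta D_t\sum_{j\in N_i^-(t)}\big(y_i(t)+y_j(t)\big).$$
Start from $y(0)=\mathbf 1$, so that $\HH(0)=2$ and $y(t)\ge0$ for all $t$. Let $f=(j,o)$ be a negative arc with $o$ in a root class $\U$. The restriction of $y$ to $\U$ satisfies (\ref{gain}) with $\kappa=\beta$. Moreover,
$$2\|\Phi(t)\|\ge\HH(t)\ge y_o(t)+y_j(t)\ge y_o(t).$$
Lemmas \ref{Lgrowth} and \ref{Lae} give (\ref{rate}) with $\gamma=1/m$.

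\medskip
(ii) Take $E_t=\mathcal E$ and $b_t=1$ for all $t$. Let $d_t=1$ when $t$ is a multiple of an integer $T$, and $d_t=0$ otherwise. Then A1 and A2 hold. Each root class only averages its own states, so these stay bounded.

Let $A'$ and $W'$ be the principal submatrices of $A_0$ and $W_0$ on the remaining nodes, if there are any, and let $s'$ be the vector of their states. Each of these nodes is reachable in $\G^+$ from a root class, so $(A')^h\to0$. Choose $T$ such that $(A')^{T-1}W'$ has $\ell^\infty$ operator norm at most $1/2$. Then
$$|s'((k+1)T)|_\infty\le\tfrac12|s'(kT)|_\infty+K'|s(0)|_\infty$$
for a constant $K'$. Hence the trajectory is bounded. \eop

\subsection{Proof of Theorem \ref{T2}}

Let A1 and A2 hold. In cases (b)--(d) we verify the hypothesis of Lemma \ref{Lae}, with $m$ and $\delta$ depending only on $n,\alpha,\beta,p_*$.

\medskip\noindent(a) Every positive cluster of an undirected graph is a root class, and a connected balanced graph has a negative edge. So Theorem \ref{T1}(i) applies.

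\medskip\noindent(b) Every principal submatrix $L'$ of $L_t^-$ is diagonally dominant with nonnegative diagonal, so all its principal minors are nonnegative. Expanding in these minors gives
\begin{equation}\label{det}
\det(I+\beta D_tL')\ge1+\beta D_t\operatorname{tr}L'\ge(1+\beta)^{\xi_t^f}
\end{equation}
for each negative arc $f$ whose head is an index of $L'$. Put $S^f(t)=\sum_{u<t}\xi_u^f$. Conditioning on $\{D_t\}$ and using the strong law, we have
\begin{equation}\label{count}
\liminf_{k\to\infty}S^f(\tau_k)/k\ge p_*\quad\text{almost surely.}
\end{equation}
If there is no positive edge, then $W_t=I+\beta D_tL_t^-$. Since $W_t\mathbf 1=\mathbf 1$, its determinants on $X$ and on $\R^n$ agree. For any arc $f$ we get $\|\Phi(t)\|^{n-1}\ge\det\Phi(t)\ge(1+\beta)^{S^f(t)}$, and (\ref{count}) completes this case.

\medskip\noindent(c) Let $\{p,q\}$ be the positive bridge. Let $\Sigma$ be the diagonal matrix with entries $1$ on the side of the bridge containing $p$ and $-1$ on the other side. The matrix $\Sigma W_t\Sigma$ has nonpositive off-diagonal entries, and its row sums are $1$ or $1-2\alpha>0$. Such a matrix has positive determinant and nonnegative inverse \cite[Chapter 6]{bp}. Therefore $\adj W_t$ preserves the cone $\mathcal K=\{s\in\R^n:\Sigma s\ge0\}$. The form $\psi(s)=s_p-s_q$ is nonnegative on $\mathcal K$.

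Since $n\ge3$, there is a negative arc $f$ whose head is neither $p$ nor $q$. By cofactor expansion, $\psi((\adj W_t)e_p)$ is the determinant of $W_t$ with row $p$ replaced by $(e_p-e_q)^T$. Subtracting a multiple of this new row from row $q$ removes the contribution of the positive arc $(p,q)$. The resulting matrix is block triangular with respect to the two sides, and within its diagonal block row $p$ equals $e_p^T$. Its determinant is thus the principal minor of $I+\beta D_tL_t^-$ on $\V\setminus\{p\}$, which is at least $(1+\beta)^{\xi^f_t}$ by (\ref{det}). By symmetry, the same bound holds for $\psi((\adj W_t)(-e_q))$.

Each $s\in\mathcal K$ can be written as $s_pe_p+|s_q|(-e_q)+s'$ with $s'\in\mathcal K$. Hence
$$\psi\big((\adj W_t)s\big)\ge(1+\beta)^{\xi_t^f}\psi(s),\qquad s\in\mathcal K.$$
As $\adj\Phi(t)=\adj W_0\cdots\adj W_{t-1}$, it follows that $\psi((\adj\Phi(t))e_p)\ge(1+\beta)^{S^f(t)}$. On $X$, the matrix $\adj\Phi(t)=\det\Phi(t)\,\Phi(t)^{-1}$ induces the adjugate of the map induced by $\Phi(t)$. The entries of that adjugate are homogeneous polynomials of degree $n-2$ in the entries of the induced map. So, for a constant $K_n$,
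$$K_n\|\Phi(t)\|^{n-2}\ge(1+\beta)^{S^f(t)},$$
and (\ref{count}) again applies.

\medskip\noindent(d) By (a) and (b), we may assume that the number of negative edges is odd and at least three, and that there is a positive edge. Then $n\ge4$ and $\alpha<1/3$. Number the nodes along the cycle so that $\{n,1\}$ is negative. Let $\U_1,\U_2,\U_3$ be the first three positive clusters in this order.

We run two initial states on the same sample path, so that $s_i(t)\in\R^2$, and extend the indices $n$-periodically. Define $\sigma_1=1$, and let $\sigma_{i+1}/\sigma_i$ be the sign of the edge $\{i,i+1\}$. The vectors $y_i=\sigma_is_i$ satisfy
$$y_{i+n}=-y_i,\qquad y_i(t+1)=\sum_{|a-i|\le1}w_{ia}y_a(t),$$
where $w_{ia}=|[W_t]_{ia}|\ge[A_t]_{ia}$. If $\{i,a\}$ is negative, then
\begin{equation}\label{dom}
w_{ii}\ge[A_t]_{ii}+w_{ia}.
\end{equation}
If it is positive, then $w_{ii}\ge1-2\alpha>\alpha\ge w_{ia}$. In both cases $w_{ii}\ge w_{ia}$.

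Put $\omega_{ij}=\det(y_i,y_j)$, and start from $y_i(0)=(\cos(\pi i/n),\sin(\pi i/n))$. We claim that $\omega_{ij}(t)\ge0$ whenever $0\le j-i\le n$. Initially $\omega_{ij}=\sin(\pi(j-i)/n)$. The values for $j-i\in\{0,n\}$ are always zero, and $\omega_{ij}=\omega_{j,i+n}$ reduces $j-i=n-1$ to $j-i=1$. For $1\le j-i\le n-2$ we have
\begin{equation}\label{omega}
\omega_{ij}(t+1)=\sum_{|a-i|\le1,\ |b-j|\le1}w_{ia}w_{jb}\,\omega_{ab}(t).
\end{equation}
Every term has $0\le b-a\le n$, except for $(a,b)=(j,i)$ when $j=i+1$. Merging that term with the term $(i,j)$ gives $\omega_{ij}(t)$ the coefficient $w_{ii}w_{jj}-w_{ij}w_{ji}\ge0$. The claim follows by induction.

Now let $i\in\U_1$ and $j\in\U_2$, so that $1\le j-i\le n-2$. After merging, the coefficient of $\omega_{ij}(t)$ in (\ref{omega}) is at least $w_{ii}[A_t]_{jj}$. This is clear if $j>i+1$. If $j=i+1$, the edge $\{i,j\}$ is negative, and (\ref{dom}) gives
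$$w_{ii}w_{jj}-w_{ij}w_{ji}\ge w_{ii}(w_{jj}-w_{ji})\ge w_{ii}[A_t]_{jj}.$$
Also, $w_{11}\ge[A_t]_{11}+\beta\xi_t^f$ for the arc $f=(n,1)$. Keep only the terms of (\ref{omega}) with $a\in\U_1$ and $b\in\U_2$. We find that $x=(\omega_{ij})_{i\in\U_1,j\in\U_2}$ satisfies (\ref{gain}), with $Q_t=A_t|_{\U_1}\otimes A_t|_{\U_2}$, $\kappa=\beta\rho$ and $o=(1,j)$ for any fixed $j\in\U_2$.

Finally, take $l\in\U_3$. Since $\sigma_1=\sigma_l=1$ and $\sigma_j=-1$,
$$\det(s_1-s_j,\ s_l-s_j)=\omega_{1l}+\omega_{1j}+\omega_{jl}\ge\omega_{1j}.$$
Both initial states have norm at most $2$ in $X$, so the left side is at most $8\|\Phi(t)\|^2$. Lemma \ref{Lgrowth} now gives the hypothesis of Lemma \ref{Lae} with $\delta=1/2$. \eop

\subsection{Proof of Theorem \ref{T3}}

Let $r$ be the least rank in Lemma \ref{Lrank}. In Steps 1 and 2 we show that $r=0$. Suppose instead that $r\ge1$, so that $\G$ has an obstruction of order $r$ and ${\rm T_p}\ge r+1$.

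\medskip\noindent Step 1. We pass to a unicyclic subgraph. As ${\rm T_p}\ge2$, there is a negative edge. Since (a) and (b) fail, $\G$ has a frustrated cycle and a positive edge. Lemma \ref{Lone} gives $r\ge2$, and hence ${\rm T_p}\ge3$. Since (d) fails, $\G$ is not a cycle. We distinguish two cases.

\begin{itemize}
\item[A.] {\it $\G$ has a mixed cycle.} Let $Z$ be a shortest one. It has no chord, since a chord would split it into two shorter cycles, one of them mixed. As $\G\ne Z$, some node lies off $Z$. Extend $Z$ to a spanning unicyclic subgraph $\Gamma$.
\item[B.] {\it $\G$ has no mixed cycle.} Let $Z$ be a frustrated cycle. All its edges are negative. A unique positive edge would be a bridge, so, since (c) fails, there are at least two positive edges. Adding two of them to $Z$ creates no new cycle, because such a cycle would be mixed. Extend this edge set to a spanning unicyclic subgraph $\Gamma$.
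\end{itemize}
In both cases $\Gamma$ has an obstruction of order $r$. Let $k\ge1$ and $l$ be the numbers of its negative edges on and off $Z$. Then $\Gamma$ has $k+l$ positive clusters, so $k+l\ge{\rm T_p}\ge r+1$.

\medskip\noindent Step 2. We contract negative edges by Lemma \ref{Lminor}(ii), lowering the order by one each time. Below, the cycle always retains either three negative edges or an edge of each sign. No contracted edge therefore has a parallel edge.

\smallskip{\it Case A with $l\ge1$.} If $k\le r$, let $k'=1$. Otherwise let $k'$ be the odd number in $\{k-r+1,\,k-r+2\}$. In either case $1\le k'\le k$ and $0\le r-1-(k-k')\le l$. Contract $k-k'$ negative edges of $Z$ and $r-1-(k-k')$ negative edges off $Z$. The result has an obstruction of order one, a frustrated cycle, a positive edge, and $k+l-r+1\ge2$ positive clusters. This contradicts Lemma \ref{Lone}.

\smallskip{\it Case B with $l\ge r-1$.} Contract $r-1$ negative edges off $Z$. The frustrated cycle and the positive edges remain, and there are at least $k\ge3$ positive clusters. This again contradicts Lemma \ref{Lone}.

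\smallskip{\it Case A with $l=0$, or Case B with $l\le r-2$.} Contract all $l$ negative edges off $Z$. The order becomes $r'=r-l\ge2$, and $k\ge r'+1$. Next contract $r'-1$ or $r'-2$ negative edges of $Z$, whichever leaves an odd number of them. That number is at least $k-r'+1\ge2$, and hence at least three. The resulting graph has an obstruction of order one or two. It has an edge off its cycle, and all such edges are positive. It also has at least two positive edges: one on the cycle and one off it in Case A, and two off it in Case B. This contradicts Lemma \ref{Lone} or Lemma \ref{Ltwo}.

These cases are exhaustive, so $r=0$.

\medskip\noindent Step 3. We construct the schedule. Since $0\in\sS$, there are arcs $f_0,\dots,f_{T-1}$ whose moves satisfy $\|M_{T-1}\cdots M_0\|\le1/4$. Put $\varepsilon=(4Tn^2\lambda^T)^{-1}$. In slot $t$, draw the arc $f_{t\bmod T}$ with probability $1-\varepsilon$ and every other arc with probability $\varepsilon$, all independently. Let $b_t,d_t\ge1-\varepsilon$.

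With probability at least $1-Tn^2\varepsilon$, every slot of a given period has $B_t=D_t=1$ and $E_t=\{f_{t\bmod T}\}$. The product over that period then has norm at most $1/4$. In any event its norm is at most $\lambda^T$, so its expected norm is at most $1/2$. By independence, $\EE\|\Phi(kT)\|\le2^{-k}$. Thus $\sum_k(3/2)^k\|\Phi(kT)\|<\infty$ almost surely. Together with (\ref{upper}), this gives $\HH(t)=O(\theta^t)$ with $\theta=(2/3)^{1/T}$.

Lastly, $|s_i(t+1)-s_i(t)|\le(\alpha+\beta)(n-1)\HH(t)$. So every $s_i(t)$ converges at rate $O(\theta^t)$, and the limits coincide because $\HH(t)\to0$. \eop

\section{Conclusions}

We determined which balanced digraphs and which connected undirected graphs must diverge in the relative-state-flipping model under A1 and non-summable negative attention. On those graphs, for almost every initial state, the logarithm of the disagreement almost surely has the order of the accumulated negative attention. On all other connected undirected graphs, a periodic random schedule produces consensus, whatever the negative weight.

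Three questions remain open. The first is the classification of unbalanced digraphs. The second is the classification under identically distributed or symmetric sampling, where more graphs may be forced to diverge. The third is the length of the shortest consensus period, for which our argument gives no bound.

\end{document}
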